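\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\expect}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\script}[1]{\mathcal{#1}}

\title{A Short Proof of the Energy-Delay Tradeoff for\\ Dynamic Data Compression over a Fading Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a wireless node that spends power both to compress random arrivals and to send them over a fading channel. Neely and Sharma showed that a backlog-driven algorithm with parameter $V$ comes within $B/V$ of the least average power that permits stability, with average backlog $O(V)$. We prove their theorem, with the same constants, from two telescoping sums. One sums the backlog of an arbitrary competing algorithm, and the other sums the squared backlog of the proposed algorithm. The comparison requires no optimal stationary policy, no convex hull of achievable averages, and no strong duality. The same two sums treat distortion constraints.
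\end{abstract}

\section{Introduction}

We consider a single wireless link that is fed by $N$ sensors and operates in slotted time. On each slot a controller decides how to compress the new packets and how much power to spend on transmission. Better compression costs more power but leaves fewer bits to send, and the cost of sending a bit changes with the channel. The objective is to keep the queue stable at the least average power. Neely and Sharma \cite{ns} give an algorithm that needs no arrival or channel statistics. Their main theorem says that it is within $B/V$ of optimal, with average backlog $O(V)$.

This theorem is an instance of the drift-plus-penalty method \cite{energy,now}, which builds on the quadratic Lyapunov analysis of \cite{te}. Existing proofs have two parts: a drift calculation, and a reduction of all stabilizing algorithms to stationary randomized ones. Most of the work is in the reduction. In \cite{ns} it fills three appendices, which use compactness of the set of policies and Carath\'eodory's theorem. The shortest treatment we know is in \cite[Section II]{simple}. It forms the convex set of achievable one-slot expectations, quotes from \cite{book} that the dynamic optimum is attained in the closure of this set, and passes to that point in the drift bound. A version of the reduction that samples a random slot appears in \cite{stability}.

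The closest prior work is that of Huang and Neely \cite{hn}. They bound drift-plus-penalty by the Lagrangian dual function, and then bound the dual function both by the optimal cost and by a decreasing linear function. Our Section \ref{section:analysis} has this same outline. However, they obtain the bound by the optimal cost from a strong duality theorem, whose proof again reduces to randomized policies through Carath\'eodory's theorem. Weak duality is used to analyze subgradient methods for static programs in \cite{no,ribeiro}. Work in \cite[Proposition 1]{blm} uses it to bound the hindsight optimum of a finite horizon problem with hard budgets. Work in \cite{universal} compares with policies that look $T$ slots ahead, at a loss that grows with $T$.

In this paper, we remove the reduction. Suppose any stabilizing algorithm is charged a fixed price for each bit it adds to the queue, and is refunded the same price for each bit of service. The charges telescope and vanish on average, so its average power is at least the dual function, whatever the price. The algorithm of \cite{ns} attains the dual function at the price given by its backlog divided by $V$, and its charges telescope up to an error of $B/V$ per slot. This compares the two algorithms directly. The squaring of the queue equation is standard and unchanged, and the fixed price argument is a queueing counterpart of the bound in \cite{blm}. Our contribution is to show that this argument can replace the whole reduction. No outside result is used.

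The next section states the model. Section \ref{section:minimum} gives the fixed price bounds, and Section \ref{section:algorithm} proves the main theorem. Distortion constraints are treated in Section \ref{section:distortion}. Appendix A recovers the converse theorem of \cite{ns}, which the rest of the paper does not need.

\section{System Model} \label{section:model}

The model is that of \cite{ns}. On slot $t\in\{0,1,2,\ldots\}$ the node receives $A(t)\in\{0,\ldots,N\}$ packets of $b$ bits each, and observes a channel state $S(t)$ in a finite set. It selects a compression option $k(t)\in\script{K}=\{0,\ldots,K\}$, which outputs $R(t)\geq0$ bits and uses power $P_{comp}(t)\geq0$. Given the past and the observations and decisions of slot $t$, these have means $m(A(t),k(t))$ and $\phi(A(t),k(t))$. The tables $m$ and $\phi$ are known, and $m(a,k)\leq ab$. Option $0$ leaves the data uncompressed and costs nothing. We assume $\expect{R(t)^2}\leq\sigma^2<\infty$ for all $t$.

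\subsection{Transmission and Queue Dynamics}

The node also selects a power $P_{tran}(t)$ from a compact set $\script{P}\subseteq[0,P_{max}]$ that contains $0$ and $P_{max}$. The link then offers rate $\mu(t)=C(P_{tran}(t),S(t))$. The function $C(P,s)$ is upper semi-continuous in $P$, and $0=C(0,s)\leq C(P,s)\leq C(P_{max},s)$. The backlog starts with $\expect{U(0)^2}<\infty$ and obeys:
\[ U(t+1)=\max[U(t)-\mu(t),0]+R(t) \]
Thus every $U(t)$ has a finite second moment. We use two consequences of this equation:
\begin{align}
U(t+1)-U(t) &\geq R(t)-\mu(t) \label{eq:linear}\\
\tfrac12U(t+1)^2-\tfrac12U(t)^2 &\leq \tfrac12[R(t)^2+\mu(t)^2]+U(t)[R(t)-\mu(t)] \label{eq:square}
\end{align}
The first is immediate. The second holds because $(\max[U-\mu,0]+R)^2\leq(U-\mu)^2+R^2+2UR$.

\subsection{Stochastic Assumptions and the Objective}

Let $A$ and $S$ be random variables with distributions $p_A(a)$ and $\pi_s$. In the \emph{i.i.d.\ case}, $A(t)$ and $S(t)$ have these distributions and are independent of the past, including $U(t)$. In the more general \emph{ergodic case}, we ask only that the time averages of $Pr[A(t)=a]$ and $Pr[S(t)=s]$ converge to $p_A(a)$ and $\pi_s$.

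Write $P_{tot}(t)=P_{comp}(t)+P_{tran}(t)$. For any process $Y(t)$, put:
\[ \overline{Y}(t)=\frac1t\sum_{\tau=0}^{t-1}\expect{Y(\tau)}, \qquad \overline{Y}=\limsup_{t\to\infty}\overline{Y}(t) \]
An algorithm is \emph{stabilizing} if $\overline{U}<\infty$. The objective is to minimize $\overline{P}_{tot}$ over such algorithms. The bounds involve the following constants:
\begin{align*}
r_{min}&=\expect{\min\nolimits_k m(A,k)}, & r_{max}&=\expect{C(P_{max},S)},\\
\phi_{max}&=\expect{\max\nolimits_k\phi(A,k)}, & B&=\tfrac12\left[\sigma^2+\expect{C(P_{max},S)^2}\right]
\end{align*}
As in \cite{ns}, we assume $r_{min}<r_{max}$.

\section{Minimum Average Power} \label{section:minimum}

\subsection{The Benchmark $P_{av}^*$}

A \emph{stationary rule} draws $k\in\script{K}$ as a random function of $A$, and $P\in\script{P}$ as a random function of $S$. Let $h^*(r)$ be the infimum of $\expect{\phi(A,k)}$ over rules with $\expect{m(A,k)}\leq r$.\footnote{The sums in Definition 1 of \cite{ns} are printed as starting from $k=1$. We include $k=0$, as the proofs there do.} Let $g^*(r)$ be the infimum of $\expect{P}$ over rules with $\expect{C(P,S)}\geq r$. The benchmark of \cite{ns} is:
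\[ P_{av}^*=\inf\Big\{h^*(r)+g^*(r) \;:\; r_{min}\leq r\leq\min[r_{max},b\,\expect{A}]\Big\} \]

\begin{thm} \label{thm:converse} (Theorem 1 of \cite{ns}) In the ergodic case, every stabilizing algorithm has $\overline{P}_{tot}\geq P_{av}^*$.
\end{thm}
\begin{proof}
See Appendix A. This theorem is not used elsewhere in the paper.
\end{proof}

\subsection{The Fixed Price Bounds}

For a price $\lambda\geq0$ per bit, define the least priced cost of a slot and its mean (the dual function):
\begin{equation} \label{eq:q}
f(\lambda,a,s)=\min_{k\in\script{K},\,P\in\script{P}}\Big\{\phi(a,k)+P+\lambda[m(a,k)-C(P,s)]\Big\}, \qquad q(\lambda)=\expect{f(\lambda,A,S)}
\end{equation}
The minimum exists by the assumptions on $\script{P}$ and $C$. It splits into a minimum over $k$ that involves only $a$, and a minimum over $P$ that involves only $s$. Hence only the marginal distributions of arrivals and channels matter. Each part of the next lemma comes from substituting a particular decision into (\ref{eq:q}).

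\begin{lem} \label{lem:price} In the ergodic case, for every $\lambda\geq0$:
\begin{enumerate}
\item[(a)] $q(\lambda)\leq\overline{P}_{tot}$ for every stabilizing algorithm.
\item[(b)] $q(\lambda)\leq P_{av}^*$.
\item[(c)] $q(\lambda)\leq P_{max}+\phi_{max}-\lambda(r_{max}-r_{min})$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Substitute the algorithm's decisions on slot $\tau$, take expectations, and use (\ref{eq:linear}):
\[ \expect{f(\lambda,A(\tau),S(\tau))}\leq\expect{P_{tot}(\tau)+\lambda[R(\tau)-\mu(\tau)]}\leq\expect{P_{tot}(\tau)}+\lambda\expect{U(\tau+1)-U(\tau)} \]
Average over $\tau<t$. The left side tends to $q(\lambda)$, and the right side is at most $\overline{P}_{tot}(t)+\lambda\expect{U(t)}/t$. Since $\overline{U}<\infty$, we have $\expect{U(t)}\leq\overline{U}+1$ for infinitely many $t$. Let $t\to\infty$ through these values.

(b) Substituting a stationary rule with $\expect{m(A,k)}\leq r\leq\expect{C(P,S)}$ gives $q(\lambda)\leq\expect{\phi(A,k)}+\expect{P}$. Take the infimum over such rules and over $r$.

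(c) Substitute $P=P_{max}$ and the option $k$ that minimizes $m(A,k)$.
\end{proof}

\section{The Dynamic Compression Algorithm} \label{section:algorithm}

Fix $V>0$. The algorithm of \cite{ns} makes two decisions on each slot, with ties broken in any way.

\medskip
\emph{\underline{Compression}:} Take $k(t)\in\script{K}$ to minimize $U(t)m(A(t),k)+V\phi(A(t),k)$.

\emph{\underline{Transmission}:} Take $P_{tran}(t)\in\script{P}$ to maximize $U(t)C(P,S(t))-VP$.
\medskip

\noindent Together, these decisions attain the minimum in (\ref{eq:q}) at the price $\lambda=U(t)/V$.

\begin{thm} \label{thm:main} (Algorithm Performance) In the i.i.d.\ case, for every $V>0$ this algorithm satisfies:
\begin{align}
\overline{P}_{tot}&\leq P_{av}^*+B/V \label{eq:power}\\
\overline{U}&\leq\frac{B+V(P_{max}+\phi_{max})}{r_{max}-r_{min}} \label{eq:backlog}
\end{align}
Further, if $\overline{P}_{tot}'$ is the average power of any stabilizing algorithm, then:
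\begin{equation} \label{eq:direct}
\overline{P}_{tot}\leq\overline{P}_{tot}'+B/V
\end{equation}
\end{thm}

Inequalities (\ref{eq:power}) and (\ref{eq:backlog}) are Theorem 2 of \cite{ns}. Inequality (\ref{eq:direct}) is the optimality guarantee that \cite{ns} obtains by combining (\ref{eq:power}) with Theorem \ref{thm:converse}. Here it follows from Lemma \ref{lem:price}(a) and the calculation below, without reference to $h^*$, $g^*$, or stationary rules.

\subsection{Performance Analysis for Theorem \ref{thm:main}} \label{section:analysis}

\begin{proof}
The algorithm attains the minimum in (\ref{eq:q}), and $U(\tau)$ is independent of $A(\tau)$ and of $S(\tau)$. Therefore:
\[ \expect{VP_{tot}(\tau)+U(\tau)[R(\tau)-\mu(\tau)]}=V\expect{f(U(\tau)/V,A(\tau),S(\tau))}=V\expect{q(U(\tau)/V)} \]
Add this to the expectation of (\ref{eq:square}), cancel the common term, and average over $\tau<t$:
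\begin{equation} \label{eq:master}
V\overline{P}_{tot}(t)+\frac{\expect{U(t)^2}-\expect{U(0)^2}}{2t}\leq B+\frac Vt\sum_{\tau=0}^{t-1}\expect{q(U(\tau)/V)}
\end{equation}
Drop the term $\expect{U(t)^2}\geq0$. Bounding $q$ by Lemma \ref{lem:price}(a) and letting $t\to\infty$ gives (\ref{eq:direct}). Using Lemma \ref{lem:price}(b) instead gives (\ref{eq:power}). Using Lemma \ref{lem:price}(c) and $\overline{P}_{tot}(t)\geq0$ gives:
\[ (r_{max}-r_{min})\overline{U}(t)\leq B+V(P_{max}+\phi_{max})+\frac{\expect{U(0)^2}}{2t} \]
which yields (\ref{eq:backlog}).
\end{proof}

If $U(0)=0$, the proof shows that all three bounds hold for every $t\geq1$, with $\overline{P}_{tot}(t)$ and $\overline{U}(t)$ on the left.

\section{Compression with a Distortion Constraint} \label{section:distortion}

Suppose now that compression also causes a distortion $D(t)\geq0$, with conditional mean $d(A(t),k(t))$ and with $\expect{D(t)^2}\leq\delta^2$. We require $\overline{D}\leq d_{av}$. Let $r_{d,min}$ be the least value of $\expect{m(A,k)}$ over stationary rules with $\expect{d(A,k)}\leq d_{av}$. Assume that such rules exist and that $r_{d,min}<r_{max}$. The algorithm of \cite{ns} keeps a virtual queue:
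\[ X(0)=0, \qquad X(t+1)=\max[X(t)-d_{av},0]+D(t) \]
It transmits as before, and takes $k(t)$ to minimize $U(t)m(A(t),k)+X(t)d(A(t),k)+V\phi(A(t),k)$.

Let $P_d^*$ be the infimum of $\overline{P}_{tot}$ over all stabilizing algorithms with $\overline{D}\leq d_{av}$, and put $B_d=B+(d_{av}^2+\delta^2)/2$.

\begin{thm} \label{thm:distortion} (Theorem 4 of \cite{ns}) In the i.i.d.\ case, for every $V>0$ this algorithm satisfies:
\[ \overline{P}_{tot}\leq P_d^*+\frac{B_d}{V}, \qquad \overline{U}\leq\frac{B_d+V(P_{max}+\phi_{max})}{r_{max}-r_{d,min}}, \qquad \overline{D}\leq d_{av} \]
\end{thm}
\begin{proof}
Add the term $\nu[d(a,k)-d_{av}]$, with $\nu\geq0$, inside the minimum in (\ref{eq:q}), and call the resulting mean $q(\lambda,\nu)$. In the proof of Lemma \ref{lem:price}(a), the new term contributes $\nu[\overline{D}(t)-d_{av}]$. This has non-positive $\limsup$ for any algorithm that meets the constraint, so $q(\lambda,\nu)\leq P_d^*$. Substituting $P_{max}$ and a rule that achieves $r_{d,min}$ gives:
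\begin{equation} \label{eq:slack}
q(\lambda,\nu)\leq P_{max}+\phi_{max}-\lambda(r_{max}-r_{d,min})
\end{equation}
The algorithm attains the minimum at the prices $(U(t)/V,X(t)/V)$. Also, (\ref{eq:linear}) and (\ref{eq:square}) hold with $(X,D,d_{av})$ in place of $(U,R,\mu)$. The calculation that led to (\ref{eq:master}) therefore gives:
\[ V\overline{P}_{tot}(t)+\frac{\expect{U(t)^2+X(t)^2}-\expect{U(0)^2}}{2t}\leq B_d+\frac Vt\sum_{\tau=0}^{t-1}\expect{q(U(\tau)/V,X(\tau)/V)} \]
The two bounds on $q$ give the power and backlog claims as before. By (\ref{eq:slack}), this inequality also gives $\expect{X(t)^2}=O(t)$. Summing (\ref{eq:linear}) for $X$ then shows $\overline{D}(t)-d_{av}\leq\expect{X(t)}/t=O(t^{-1/2})$.
\end{proof}

The proof in \cite{ns} relies on a formula for $P_d^*$ in terms of stationary rules (Theorem 3 there, whose proof is omitted). We neither use nor prove that formula. The power bound also holds with the formula's value in place of $P_d^*$, by the substitution in Lemma \ref{lem:price}(b).

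It is also assumed in \cite{ns} that some rule has $\expect{m(A,k)}\leq r_{max}$ and $\expect{d(A,k)}\leq d_{av}-\epsilon$ with $\epsilon>0$. As in \cite{book}, this is unnecessary for the three bounds above. When it holds, substituting that rule and $P_{max}$ gives $q(\lambda,\nu)\leq P_{max}+\phi_{max}-\nu\epsilon$, so that $\overline{X}<\infty$ as well.

\section{Conclusion}

The energy-delay tradeoff of \cite{ns} follows from applying the linear inequality (\ref{eq:linear}) to a competing algorithm and the quadratic inequality (\ref{eq:square}) to the proposed one. Since the first bound holds at every price, it holds at whatever price the backlog sets. The optimal policy never has to be identified.

\section*{Appendix A -- Proof of Theorem \ref{thm:converse}}

Let $q^*=\sup_{\lambda\geq0}q(\lambda)$. By Lemma \ref{lem:price}(a), it suffices to show $P_{av}^*\leq q^*$. We do this by time sharing between two nearby prices, a classical device for problems with one constraint \cite{br}.

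For each $\lambda\geq0$, fix a rule that attains the minimum in (\ref{eq:q}). Let $p(\lambda)\geq0$ be its mean power, and let $x(\lambda)=\expect{m(A,k)-C(P,S)}\leq bN$ be its mean net input, so that $q(\lambda)=p(\lambda)+\lambda x(\lambda)$. Lemma \ref{lem:price}(c) shows that $x(\lambda)<0$ for large $\lambda$. Fix $\eta>0$, and let $\lambda$ be the first of $0,\eta,2\eta,\ldots$ with $x(\lambda)\leq0$.

If $\lambda=0$, use the rule for this price, whose power is $q(0)\leq q^*$. Otherwise, put $\lambda'=\lambda-\eta$, so that $x(\lambda')>0$. Choose $\theta\in[0,1]$ with $\theta x(\lambda')+(1-\theta)x(\lambda)=0$. Use the rule for $\lambda'$ with probability $\theta$, and the rule for $\lambda$ otherwise. The mean power is:
\[ \theta p(\lambda')+(1-\theta)p(\lambda)=\theta q(\lambda')+(1-\theta)q(\lambda)+\theta\eta\,x(\lambda')\leq q^*+\eta bN \]
In both cases we have a rule with power at most $q^*+\eta bN$ whose output rate $r=\expect{m(A,k)}$ satisfies $r\leq\expect{C(P,S)}\leq r_{max}$. Every rule has $r_{min}\leq r\leq b\,\expect{A}$. Hence $P_{av}^*\leq h^*(r)+g^*(r)\leq q^*+\eta bN$. Letting $\eta\to0$ completes the proof. \qed

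\end{document}
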